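\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Fn}{\mathbb F_n}
\newcommand{\Fnx}{\mathbb F_n^\times}
\newcommand{\ee}{\mathrm e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\ba}{\mathbf a}
\newcommand{\tn}[1]{\|#1\|_{\mathbb T}}
\DeclareMathOperator{\Err}{Err}

\title{Subgroup Rank-1 Lattice Features Are Gaussian at Every Prime\\
up to Dimension $(\log n)^{2-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

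\begin{document}
\maketitle

\begin{abstract}
A subgroup rank-1 lattice has a prime number $n$ of points and generating
vector $(1,t,\dots,t^{d-1})$, where $t$ has small multiplicative order $m$.
Lyu proposed these lattices as a fast deterministic substitute for Gaussian
random features. The guarantees known at every prime need $\log n$ to be at
least of order $d\log d$, and no lattice rule with $n<2^d$ has small error
in the unweighted Korobov space. We ask how large $d$ can be before the
features stop behaving like Gaussian samples. For the softmax kernel,
uniformly over inputs in a cube of side $O(d^{-1/2})$, the answer is
$d=(\log n)^{2-o(1)}$. With the Gaussian quantile tapered at its
singularity and $m$ a prime near $d\log d$, almost every generator has
relative error tending to zero at \emph{every} admissible prime with
$\log n\ge\sqrt d\,(\log d)^{10}$. When $\log n=O(\sqrt d)$, every
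equal-weight rule with roughly Gaussian marginals fails. The main tool is a
bound for linear equations in multiplicative subgroups, proved with the
spread lemma from sunflower theory. For every prime $n$, every $k$ and all
nonzero coefficients, $a_1x_1+\dots+a_kx_k=0$ has at most $m(kR)^{k-2}$
nondegenerate solutions in the subgroup of order $m$, where
$R=O((\log m)^3(1+m/\log n))$. This value of $R$ is optimal up to the
factor $(\log m)^3$. The bound also gives a central limit theorem for
Gaussian periods of any length $m\to\infty$ with
$m=o((\log n)^2/(\log\log n)^6)$. The previous range was
$m=o(\log n/\log\log n)$ with $m$ prime.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear-time attention rests on the identity
$\exp(\|\bu\|_2^2/2)=\E\cosh(\bw^\top\bu)$ for a standard Gaussian vector
$\bw\in\R^d$ \citep{choromanski}. Replacing the expectation by an average
over $n$ vectors gives a feature map for the softmax kernel.
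\citet{lyuA} obtains these vectors by applying the Gaussian quantile to a
\emph{subgroup rank-1 lattice}, whose generator $t$ has order $m$ modulo a
prime $n$. The resulting map can be applied in $O(n\log m)$ operations.

Such a lattice leaves almost nothing to choose, so one wants guarantees
that hold at every prime $n\equiv1\pmod m$. The known ones come from
resultants, which show that the dual lattice has no short vector. The bound
of \citet{lyuA} starts at $n=(4d)^{m-1}$, and its sharpening in
\citet{lyuB} starts at $n=(2d-2)^{m-1}$. Both therefore confine the
dimension to $d=O(\log n/\log\log n)$. Their error criterion cannot go much
further. If $n<2^d$, two subsets of the entries of any generating vector
have the same sum modulo $n$. The dual lattice then contains a nonzero
vector in $\{0,\pm1\}^d$, and the squared worst-case error in the
unweighted Korobov space is at least $2$.

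A feature map does not need its points to fill the cube, however. It needs
the projections $\bw^\top\bu$ to be Gaussian. This paper asks for the
largest dimension in which the subgroup structure alone forces that,
whatever the prime. We take the inputs from a cube
$\|\bu\|_\infty\le B/\sqrt d$, as in the synthetic experiments of
\citet{lyuA}, which draw them from a rescaled cube. The threshold turns out
to be $d=(\log n)^{2-o(1)}$, roughly the square of the dimension at which
the lattice ceases to be uniformly distributed.

In this range dual vectors with small entries must exist, so we count them
instead of excluding them. Suppose that a linear equation has too many
solutions in the subgroup $H=\langle t\rangle$, and take such an equation
with as few terms as possible. Minimality makes its solutions evenly
spread. A small random set then contains enough of them to generate a whole
coset of $H$ by short sums. By Dirichlet's principle some dilate of that
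coset lies close to $0$, and the cyclotomic polynomial forbids this. The
resulting count is uniform in the number of terms, so it controls all
orders of the exponential series at once.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A count of aliasing relations at every prime
(Section~\ref{sec:count}).} An equation $a_1x_1+\dots+a_kx_k=0$ has at most
$m(kR)^{k-2}$ nondegenerate solutions in $H$, with
$R=O((\log m)^3(1+m/\log n))$ (Theorem~\ref{thm:count}). There is no
restriction on $n$, $m$, $k$ or the nonzero coefficients. No bound of this
form holds with $R=o(m/\log n)$ (Proposition~\ref{prop:sharp}).

\item \textbf{Gaussian approximation of lattice sums
(Section~\ref{sec:gauss}).} Projections of the transformed lattice have a
nearly Gaussian moment generating function, with an error governed by
$R\|\bu\|_\infty$ (Theorem~\ref{thm:mgf}). In particular, Gaussian periods
of any length $m\to\infty$ with $m=o((\log n)^2/(\log\log n)^6)$ are
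asymptotically normal (Corollary~\ref{cor:periods}). This nearly squares
the range of \citet{kowalski} and removes their assumption that $m$ is
prime.

\item \textbf{The dimension threshold for the softmax kernel
(Section~\ref{sec:softmax}).} Below the threshold, the only possible
obstruction to accuracy is a rational number of small height in $H$, and
the choice of generator removes it once $m/d\to\infty$
(Theorem~\ref{thm:softmax}). An elementary lower bound shows that the
exponent $2$ is exact (Corollary~\ref{cor:threshold}).
\end{enumerate}

\paragraph{Scope and relation to earlier work.} The lattice and its use as
a feature map are due to \citet{lyuA}. For the softmax kernel we change his
nonlinearity on an interval of length $2/m^2$ around its singularity.
Remark~\ref{rem:taper} explains why. The fast transform is unaffected, and
for the Gaussian kernel no change is needed. Our upper and lower thresholds
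differ by a power of $\log\log n$. The results are asymptotic, and we
report no experiments.

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work
and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:count},
\ref{sec:gauss} and~\ref{sec:softmax} prove the three contributions in
turn. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}

\paragraph{Subgroup rank-1 lattices.} Lattice rules built from prime ideals
of cyclotomic fields go back to \citet{temirgaliev} and \citet{voronin}.
\citet{lyuA} proves convergence at every admissible prime for fixed prime
$m>d$. \citet{lyuB} improves the exponent, obtains a nearly optimal rate at
most primes, and gives an exponent independent of $m$ for the best
generator. These results concern Korobov and Sobolev spaces as $n\to\infty$,
and do not bound the softmax error when $n<2^d$.

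\paragraph{Quasi-Monte Carlo feature maps.} \citet{avron} replaced the
random frequencies of \citet{rahimi} by low-discrepancy points. \citet{dkls}
showed that the transformed matrix of any unshifted rank-1 lattice with
prime $n$ can be applied by FFT. Our concern is the accuracy of such a map
when $d$ grows faster than $\log n$.

\paragraph{Gaussian periods.} For fixed $m$, the limiting values of the sums
$\sum_{h\in H}\ee^{2\pi ilh/n}$ were described by \citet{duke}. The closest
predecessor of our work is the central limit theorem of \citet{kowalski},
for prime $m\to\infty$ with $m=o(\log n/\log\log n)$. It is the widest
range we know of that holds at every prime, and it relies on
equidistribution of the whole lattice. The effect of rational ratios on the
variance, which appears in Section~\ref{sec:softmax}, is familiar from
lacunary series \citep{kac}.

\paragraph{Linear equations in subgroups.} In complex roots of unity, the
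number of nondegenerate solutions up to scaling is bounded in terms of $k$
alone \citep{evertse}. Transferring such results to $\Fn$ by taking norms
requires $n$ to be exponentially large in $m$. For $m\le\sqrt n$, the
equation $x+y=1$ has $O(m^{2/3})$ solutions in $H$ \citep{garcia}. In the
same range $x_1+x_2=x_3+x_4$ has $O(m^{5/2})$ solutions \citep{hbk}, later
improved to $m^{49/20+o(1)}$ \citep{murphy}. A Gaussian fourth moment needs
$(2+o(1))m^2$ for odd $m$. Theorem~\ref{thm:count} gives at most
$2m^2+16R^2m$, which suffices up to $m=(\log n)^{2-o(1)}$.

\paragraph{Sources of the method.} The spread lemma is due to \citet{alwz}
and \citet{fknp}. The idea that many additive relations force a small
spanning set, found by random sampling, appears in \citet{bateman} and
\citet{bloom}. Lemma~\ref{lem:sep} is a simple form of an argument of
\citet{konyagin}, and lower bounds for the additive dimension of subgroups,
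in the spirit of Lemma~\ref{lem:gen}, appear in \citet{shkredov}. Merging
components in rounds is the device of Bor\r{u}vka's spanning tree
algorithm. To our knowledge these tools have not been combined before to
count solutions in a subgroup.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $n$ is prime and $H\le\Fnx$ has order $m\ge2$, so $n$ is odd.
We assume that $m$ is prime only in Section~\ref{sec:softmax}. We write
$e(x):=\ee^{2\pi ix}$, and $\tn{x}$ for the distance from $x$ to $\Z$.
Logarithms are natural unless a base is shown. The letters $c,C$ denote
positive absolute constants that may change from line to line, and
$c_B,C_B$ may depend on $B$.

\subsection{The feature map and its error}

Let $\Phi$ be the standard normal distribution function. The nonlinearity
of \citet{lyuA} is $\Psi(x):=\Phi^{-1}(\{x+1/2\})$. It is odd and
$1$-periodic, and singular at $x=1/2$.

\begin{definition}[Tapered quantile]
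For $0<\delta\le1/4$, let $\Psi_\delta$ be the continuous $1$-periodic
function that equals $\Psi$ on $[-1/2+\delta,1/2-\delta]$ and is linear on
$[1/2-\delta,1/2+\delta]$.
\end{definition}

Let $t$ generate $H$ and let $2\le d<m$. The lattice points are
$\mathbf x_l:=(\{lt^{j-1}/n\})_{j=1}^d$ for $l\in\Fn$. The feature vectors
are $\bw_l:=\Psi_\delta(\mathbf x_l)$, taken entrywise, with
$\delta=m^{-2}$. The estimate of $\exp(\mathbf x^\top\mathbf y)$ is
\[
\ee^{-(\|\mathbf x\|_2^2+\|\mathbf y\|_2^2)/2}\cdot
\frac1n\sum_l\cosh\big(\bw_l^\top(\mathbf x+\mathbf y)\big).
\]
Its relative error depends only on $\bu=\mathbf x+\mathbf y$.

\begin{definition}[Uniform relative error]
\label{def:err}
For $B>0$,
\[
\Err_B(t):=\sup_{\|\bu\|_\infty\le B/\sqrt d}
\Big|\,\ee^{-\|\bu\|_2^2/2}\,\frac1n\sum_l\cosh(\bw_l^\top\bu)-1\Big|.
\]
\end{definition}

\subsection{Spread families}

A nonempty family $\mathcal F$ of subsets of a finite set $\Omega$ is
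\emph{$\kappa$-spread} if every $T\subseteq\Omega$ is contained in at most
$\kappa^{-|T|}|\mathcal F|$ members. A \emph{$p$-random} subset of $\Omega$
includes each element independently with probability $p$. The following is
the only non-elementary result we use.

\begin{lemma}[Spread lemma; \citealp{alwz,fknp}]
\label{lem:spread}
There is an absolute constant $C_0\ge1$ with the following property. Let
$k\ge2$, let $\mathcal F$ be a $\kappa$-spread family of sets of size at
most $k$, and let $C_0(\log k)/\kappa\le p\le1$. Then a $p$-random subset
of $\Omega$ contains a member of $\mathcal F$ with probability at least
$1/2$.
\end{lemma}

This form follows from Theorem~1.1 of \citet{fknp}, because a
$\kappa$-spread family has fractional expectation threshold at most
$1/\kappa$.

\section{Counting aliasing relations in a subgroup}
\label{sec:count}

\subsection{Setting}

For $k\ge2$ and $\ba\in(\Fnx)^k$, let $\mathcal S(\ba)$ be the set of
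\emph{nondegenerate} solutions $(x_1,\dots,x_k)\in H^k$ of
\[
a_1x_1+\dots+a_kx_k=0,
\]
meaning those for which no proper nonempty subsum vanishes. This set is
invariant under scaling by $H$. So for each $i$ and each $h\in H$, exactly
$|\mathcal S(\ba)|/m$ of its elements have $x_i=h$. Put
\[
N_k:=\max_{\ba\in(\Fnx)^k}|\mathcal S(\ba)|/m .
\]
Any $k-1$ variables determine the last, so $N_k\le m^{k-2}$.

\begin{lemma}[Fixing variables shortens the equation]
\label{lem:fix}
Let $I\subset\{1,\dots,k\}$ with $1\le|I|\le k-1$. At most $N_{k-|I|+1}$
elements of $\mathcal S(\ba)$ have prescribed values $(x_i)_{i\in I}$.
\end{lemma}

\begin{proof}
If there is such a solution, then $b:=\sum_{i\in I}a_ix_i\ne0$. For each
such solution, $(1,(x_i)_{i\notin I})$ solves the equation with
coefficients $(b,(a_i)_{i\notin I})$. It is nondegenerate, because each
proper nonempty subsum of the new equation is one of the old.
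\end{proof}

\subsection{Algebraic tools: additive generation of a coset}

\begin{lemma}[No coset clusters at zero]
\label{lem:sep}
For every $b\in\Fnx$,
\[
\max_{h\in H}\tn{bh/n}\ge n^{-1/\varphi(m)}/m .
\]
\end{lemma}

\begin{proof}
Let $D:=\varphi(m)$ and $H=\langle t\rangle$. Since
$(\lfloor n^{1/D}\rfloor+1)^D>n$, the pigeonhole principle gives a nonzero
$P=\sum_{i<D}p_ix^i\in\Z[x]$ with $|p_i|\le n^{1/D}$ and $P(t)=0$ in $\Fn$.

Suppose the claim fails. Let $y_j$, $j\in\Z$, be the integer of least
absolute value congruent to $bt^j$. Then $\sum_ip_iy_{i+j}$ is divisible by
$n$ and less than $n$ in absolute value, so it is zero for every $j$. Thus
$P$ and $x^m-1$, acting through the shift operator, both annihilate the
sequence $(y_j)$. So does their monic greatest common divisor $G$ in
$\Q[x]$.

Because $\deg P<\varphi(m)$, the polynomial $G$ is a possibly empty product
of cyclotomic polynomials whose indices are proper divisors of $m$. Since
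$t$ has order exactly $m$, it follows that $G(t)\ne0$ in $\Fn$. But
reducing the recurrence given by $G$ modulo $n$ yields $bG(t)=0$, a
contradiction.
\end{proof}

\begin{lemma}[A coset has no small generating set]
\label{lem:gen}
Let $b\in\Fnx$ and $V\subseteq\Fn$. If every element of $bH$ is a sum of at
most $L$ elements of $V\cup(-V)$, with repetitions allowed, then
\[
\frac1{|V|}\le\frac{\log(2Lm)}{\log n}+\frac1{\varphi(m)} .
\]
\end{lemma}

\begin{proof}
Let $Q:=\lceil Lmn^{1/\varphi(m)}\rceil\le2Lmn^{1/\varphi(m)}$. Suppose
$Q^{|V|}<n$. Then two of the $n$ points $(\{lv/n\})_{v\in V}$ lie in the
same half-open box of side $1/Q$. Their difference gives $l\ne0$ with
$\tn{lv/n}<1/Q$ for all $v\in V$. Hence
$\tn{lbh/n}<L/Q\le n^{-1/\varphi(m)}/m$ for all $h\in H$, contrary to
Lemma~\ref{lem:sep}. So $|V|\log Q\ge\log n$, which gives the claim.
\end{proof}

\subsection{Main counting theorem}

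\begin{theorem}[Linear equations in a subgroup]
\label{thm:count}
There is an absolute constant $C_1$ such that, for every prime $n$ and
every subgroup $H\le\Fnx$ of order $m\ge2$, the number
\begin{equation}
R:=C_1(\log m)^3\Big(1+\frac m{\log n}\Big)
\label{eq:R}
\end{equation}
satisfies $R\ge1$ and $N_k\le(kR)^{k-2}$ for all $k\ge2$.
\end{theorem}

\begin{proof}
Take $C_1$ large enough that $R\ge2C_0$. Suppose that $N_K>(KR)^{K-2}$ for
some $K\ge2$. The trivial bound $N_K\le m^{K-2}$ shows that $K\le m$. Put
$\rho:=KR$.

\emph{Step 1: a shortest bad equation.} Let $k\ge2$ be the least integer
with $N_k>\rho^{k-2}$. Then $3\le k\le K$. Choose $\ba$ attaining $N_k$ and
write $\mathcal S:=\mathcal S(\ba)$. By Lemma~\ref{lem:fix} and the
minimality of $k$, for $2\le j\le k-1$,
\begin{equation}
\text{at most $\rho^{k-1-j}$ elements of $\mathcal S$ have $j$ prescribed
coordinates.}
\label{eq:min}
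\end{equation}

\emph{Step 2: a graph.} Let $\Omega:=\{3,\dots,k\}\times H$. For
$U\subseteq\Omega$, define a graph $\mathcal G(U)$ on the $2m$ vertices
$\{1,2\}\times H$. It joins $(1,x_1)$ to $(2,x_2)$ whenever there is a
solution $(x_1,\dots,x_k)\in\mathcal S$ with $(i,x_i)\in U$ for all
$i\ge3$. Call a nonempty set of vertices \emph{small} if it has at most
$\rho/2$ elements. Put $p:=2C_0(\log k)/\rho$, which is at most $1$.

We claim that if $\mathcal C$ is a fixed small set and $U$ is $p$-random,
then $\mathcal G(U)$ has an edge leaving $\mathcal C$ with probability at
least $1/2$.

Since \eqref{eq:min} treats the indices $1$ and $2$ alike, we may assume
that $\mathcal C$ contains a vertex $(1,h)$. More than $\rho^{k-2}$
elements of $\mathcal S$ have $x_1=h$. By \eqref{eq:min} with $j=2$, at
most $(\rho/2)\rho^{k-3}$ of them have $(2,x_2)\in\mathcal C$. To each of
the others associate the set $\{(i,x_i):3\le i\le k\}$, and let
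$\mathcal F$ be the family of these sets. The set determines $x_2$, so
$|\mathcal F|>\rho^{k-2}/2$.

A nonempty set $T$ contained in a member of $\mathcal F$ prescribes $|T|$
coordinates besides $x_1$. By \eqref{eq:min} with $j=|T|+1$, the number of
members containing $T$ is at most
\[
\rho^{k-2-|T|}\le2\rho^{-|T|}|\mathcal F|\le(\rho/2)^{-|T|}|\mathcal F| .
\]
So $\mathcal F$ is $(\rho/2)$-spread. Any member of $\mathcal F$ contained
in $U$ gives an edge leaving $\mathcal C$, and the claim follows from
Lemma~\ref{lem:spread}.

\emph{Step 3: removing small components.} Let $U_1,U_2,\dots$ be
independent $p$-random subsets of $\Omega$. Let $Z_s$ be the number of small
components of $\mathcal G(U_1\cup\dots\cup U_s)$, so that $Z_0\le2m$.
Suppose that $Y$ of these components acquire an outgoing edge when
$U_{s+1}$ is added. Each small component of the new graph is either one of
the other $Z_s-Y$ or a union of at least two of these $Y$. Hence
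$Z_{s+1}\le Z_s-Y/2$. By Step~2, $\E[Y\mid U_1,\dots,U_s]\ge Z_s/2$, so
\[
\E Z_{s+1}\le\tfrac34\,\E Z_s .
\]
Take $s:=\lceil4\log(8m)\rceil$ and $U:=U_1\cup\dots\cup U_s$. Then
$\E Z_s\le1/4$ and $\E|U|\le spkm$. By Markov's inequality there is an
outcome with $Z_s=0$ and $|U|\le2spkm$. Fix it. The graph $\mathcal G(U)$
then has at most $4m/\rho$ components.

\emph{Step 4: a small generating set.} Choose one root in each component.
Let $V$ consist of the elements $a_ix$ for which $(i,x)$ is a root or
belongs to $U$. Since $k\le K\le m$ and $\rho=KR$,
\begin{equation}
|V|\le2spkm+\frac{4m}\rho\le\frac{C_2\,m(\log m)^2}{R},
\label{eq:V}
\end{equation}
where $C_2$ depends only on $C_0$. Along an edge of $\mathcal G(U)$ we have
$a_1x_1+a_2x_2=-\sum_{i\ge3}a_ix_i$, and the $k-2$ terms $a_ix_i$ on the
right lie in $V$. Every vertex is joined to a root by a path with fewer
than $2m$ edges. So every element of $a_1H$ is a sum of at most
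$1+2m(k-2)\le2m^2$ elements of $V\cup(-V)$.

We apply Lemma~\ref{lem:gen} with $L=2m^2$. Using \eqref{eq:V} and the
elementary bound $m/\varphi(m)\le1+\log_2m$, we get
\[
\frac{R}{C_2(\log m)^2}\le\frac m{|V|}
\le\frac{m\log(4m^3)}{\log n}+\frac m{\varphi(m)}
\le5\log m\,\Big(1+\frac m{\log n}\Big).
\]
This contradicts \eqref{eq:R} if $C_1>5C_2$.
\end{proof}

\subsection{Sharpness of the count}

\begin{proposition}[The term $m/\log n$ is necessary]
\label{prop:sharp}
Let $n\ge17$ and $k:=\lfloor\log_2n\rfloor-1$. Then $N_k\ge(m/32)^{k-2}$.
Hence any $R>0$ for which the conclusion of Theorem~\ref{thm:count} holds
is at least $m/(32\log_2n)$.
\end{proposition}

\begin{proof}
Choose $\ba$ uniformly from $\Fn^k$ and fix $(x_i)\in H^k$. The full sum
$\sum_ia_ix_i$ vanishes with probability $1/n$. Given that it does, each
proper nonempty subsum vanishes with probability $1/n$. Since
$2^{k+1}\le n<2^{k+2}$, the expected number of nondegenerate solutions is
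at least
\[
m^kn^{-1}(1-2^k/n)\ge m^k2^{-k-3}.
\]
A vector $\ba$ with a zero entry has no nondegenerate solution. So
$N_k\ge m^{k-1}2^{-k-3}\ge(m/32)^{k-2}$, where the last step uses $k\ge3$
and $m\ge2$.
\end{proof}

\section{Gaussian approximation of lattice sums}
\label{sec:gauss}

\subsection{Setting}

From now on $\E$ denotes the average over $l\in\Fn$. Let
$\psi:\R/\Z\to\C$ satisfy $\E\,\psi(l/n)=0$, and write
\[
\psi(l/n)=\sum_{a\in\Fnx}\gamma(a)\,e(al/n),\qquad
W:=\sum_{a\in\Fnx}|\gamma(a)| .
\]
If $\psi$ is continuous with an absolutely convergent Fourier series, then
$W\le\sum_{a\in\Z}|\hat\psi(a)|$. For $\bu\in\C^H$ we study
\[
S(l):=\sum_{h\in H}u_h\,\psi(lh/n).
\]
The projections $\bw_l^\top\bu$ are the case where $\psi=\Psi_\delta$ and
$\bu$ is supported on $\{1,t,\dots,t^{d-1}\}$.

\subsection{Main result: the moment generating function}

\begin{theorem}[Gaussian approximation at every prime]
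\label{thm:mgf}
Let $R$ be as in \eqref{eq:R}, and suppose $6RW\|\bu\|_\infty\le1$. Then
\[
\big|\,\E\,\ee^{S}-\ee^{\E[S^2]/2}\big|\le\ee^{\E|S|^2/2}\,(\ee^\eta-1),
\qquad \eta:=6RW^3\,\|\bu\|_\infty\|\bu\|_2^2 .
\]
\end{theorem}

\begin{proof}
Put $\tau:=\|\bu\|_\infty$ and $v:=\E|S|^2$, and extend $\bu$ by zero to
$\Fnx$. Then
\[
S(l)=\sum_{\xi\in\Fnx}g(\xi)\,e(\xi l/n),\qquad
g(\xi):=\sum_{a\in\Fnx}\gamma(a)\,u_{\xi/a}.
\]
The triangle inequality and Parseval's identity give $\|g\|_\infty\le W\tau$
and $v=\|g\|_2^2\le W^2\|\bu\|_2^2$. Expanding each factor of
$\ee^{S(l)}=\prod_\xi\exp(g(\xi)e(\xi l/n))$ and averaging over $l$ gives
the absolutely convergent series
\begin{equation}
\E\,\ee^S=\sum_\nu\prod_\xi\frac{g(\xi)^{\nu(\xi)}}{\nu(\xi)!},
\label{eq:expand}
\end{equation}
taken over all $\nu:\Fnx\to\Z_{\ge0}$ with $\sum_\xi\nu(\xi)\xi=0$. Write
$\nu=\nu_0+\omega$, where $\nu_0(\xi):=\min(\nu(\xi),\nu(-\xi))$. Then
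$\nu_0$ is even, and
\begin{equation}
\sum_\xi\omega(\xi)\xi=0,\qquad
\omega(\xi)\,\omega(-\xi)=0\quad\text{for all }\xi.
\label{eq:omega}
\end{equation}

\emph{Terms with $\omega=0$.} For each unordered pair $\{\xi,-\xi\}$ put
$z_\xi:=g(\xi)g(-\xi)$. Summing over pairs, we have
$\sum z_\xi=\E[S^2]/2$ and $\sum|z_\xi|\le v/2$. The terms with $\omega=0$
add up to $\prod J(z_\xi)$, where $J(z):=\sum_{j\ge0}z^j/(j!)^2$. Both
$|J(z)|$ and $|\ee^z|$ are at most $\ee^{|z|}$, and
$|J(z)-\ee^z|\le|z|^2\ee^{|z|}/2$. Replacing one factor at a time gives
\begin{equation}
\Big|\prod J(z_\xi)-\ee^{\E[S^2]/2}\Big|
\le\frac{\ee^{v/2}}2\sum|z_\xi|^2
\le\ee^{v/2}\,\frac{W^4\tau^2\|\bu\|_2^2}4
\le\ee^{v/2}\,\frac\eta{144}.
\label{eq:paired}
\end{equation}

\emph{Terms with $\omega\ne0$.} Since $(i+j)!\ge i!\,j!$, the absolute
values of these terms add up to at most
\[
\prod J(|z_\xi|)\cdot\Theta\le\ee^{v/2}\,\Theta,\qquad
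\Theta:=\sum_{\omega\ne0}\prod_\xi\frac{|g(\xi)|^{\omega(\xi)}}{\omega(\xi)!},
\]
where $\omega$ is subject to \eqref{eq:omega}. Equivalently,
$\Theta=\sum_{k\ge1}\frac1{k!}\sum\prod_i|g(\xi_i)|$, where the inner sum
runs over the tuples $(\xi_1,\dots,\xi_k)\in(\Fnx)^k$ with zero sum and no
two opposite entries.

The index set of such a tuple can be partitioned into blocks, each having
zero sum and no vanishing proper nonempty subsum. Every block has at least
three elements. Let $\mu_k$ be the sum of $\prod_i|g(\xi_i)|$ over the
$k$-tuples that form a single such block. Summing over all set partitions
can only overcount, so the exponential formula gives
\[
\Theta\le\exp\Big(\sum_{k\ge3}\frac{\mu_k}{k!}\Big)-1 .
\]
Now substitute the definition of $g$, and use
$\prod_i|u_{x_i}|\le\tau^{k-2}(|u_{x_1}|^2+|u_{x_2}|^2)/2$. This gives
\[
\mu_k\le\sum_{\ba\in(\Fnx)^k}\prod_i|\gamma(a_i)|
\sum_{(x_i)\in\mathcal S(\ba)}\prod_i|u_{x_i}|
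\le W^k\tau^{k-2}N_k\|\bu\|_2^2 .
\]
For $k\ge3$ we have $k^{k-2}/k!\le\ee^k/k^2\le\ee^{k-2}$. By
Theorem~\ref{thm:count}, and since $\ee RW\tau\le1/2$,
\[
\sum_{k\ge3}\frac{\mu_k}{k!}
\le W^2\|\bu\|_2^2\sum_{k\ge3}(\ee RW\tau)^{k-2}
\le2\ee RW^3\tau\|\bu\|_2^2=\frac{\ee}3\,\eta .
\]
Together with \eqref{eq:paired}, the total error in \eqref{eq:expand} is at
most $\ee^{v/2}(\ee^{\ee\eta/3}-1+\eta/144)$. This is at most
$\ee^{v/2}(\ee^\eta-1)$, because $\ee/3+1/144<1$.
\end{proof}

\subsection{A central limit theorem for Gaussian periods}

\begin{corollary}[Gaussian periods]
\label{cor:periods}
Let $(n,m)$ run through any sequence with $n$ prime, $m\mid n-1$,
\[
m\to\infty\qquad\text{and}\qquad
m=o\Big(\frac{(\log n)^2}{(\log\log n)^6}\Big).
\]
Let $X(l):=m^{-1/2}\sum_{h\in H}e(lh/n)$, with $l$ uniform in $\Fn$. Along
odd $m$, $X$ converges in distribution to the circular complex Gaussian with
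$\E|X|^2=1$. Along even $m$, it converges to the standard real Gaussian. In
both cases the moment generating functions converge everywhere.
\end{corollary}

\begin{proof}
Fix $z\in\C$. Apply Theorem~\ref{thm:mgf} with
$\psi(x)=\operatorname{Re}(\bar z\,e(x))$ and $u_h=m^{-1/2}$. Then $W=|z|$
and $S=\operatorname{Re}(\bar zX)$. The hypothesis gives $R/\sqrt m\to0$,
so the theorem applies eventually and $\eta\to0$.

We have $\E|X|^2=1$. Also $\E[X^2]$ equals $1$ if $-1\in H$, that is, if
$m$ is even, and equals $0$ otherwise. Hence $\E[S^2]=|z|^2/2$ for odd $m$,
and $\E[S^2]=(\operatorname{Re}z)^2$ for even $m$. So the moment generating
functions converge to those of the stated limits, which implies convergence
in distribution.
\end{proof}

For real $z>0$, the single point $l=0$ contributes $\ee^{z\sqrt m}/n$ to
$\E\,\ee^S$. The last assertion of the corollary therefore fails unless
$m=o((\log n)^2)$.

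\section{The dimension threshold for the softmax kernel}
\label{sec:softmax}

\subsection{Setting}

In this section $m$ is prime, $2\le d<m$, and $\psi:=\Psi_\delta$ with
$\delta=m^{-2}$. The generators are the $m-1$ elements of
$H\setminus\{1\}$. Theorem~\ref{thm:mgf} compares the features with a
Gaussian vector of covariance
\[
\Sigma:=\E\,\bw_l\bw_l^\top ,
\]
so it remains to bound $W$ and to compare $\Sigma$ with the identity.

The \emph{height} of a fraction $a/b$ in lowest terms is $\max(|a|,|b|)$.
For $h\in H$, let $\lambda(h)$ be the least value of $\max(|a|,|b|)$ over
integers with $0<|a|,|b|\le m^6$ and $a\equiv bh\pmod n$. If there are no
such integers, put $\lambda(h):=\infty$. Finally let
\[
\lambda_*(t):=\min_{0<i<d}\lambda(t^i).
\]

\subsection{Analytic tools: Fourier decay and the covariance}

\begin{lemma}[The tapered quantile]
\label{lem:fourier}
We have $\hat\psi(0)=0$, $\|\psi\|_\infty\le2\sqrt{\log m}$ and
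$|\int_0^1\psi^2-1|\le C/m$. For $a\ne0$,
\[
|\hat\psi(a)|\le C\min\Big(\frac{\sqrt{\log(2|a|)}}{|a|},\
\frac{m^3}{a^2}\Big).
\]
Consequently $W\le C(\log m)^{3/2}$.
\end{lemma}

\begin{proof}
The function $\psi$ is odd and satisfies $|\psi|\le|\Psi|$. The Gaussian
tail bound gives $|\Psi(1/2\pm y)|\le\sqrt{2\log(1/y)}$ for $0<y\le1/2$.
Since $\int_0^1\Psi^2=1$, the first three claims follow.

For any $0<\theta\le1/4$, the total variation of $\Psi_\theta$ over a period
is at most $4\sqrt{2\log(1/\theta)}$. Hence
$|\hat\Psi_\theta(a)|\le\sqrt{2\log(1/\theta)}/|a|$. If
$\delta\ge1/(4|a|)$, this gives the first Fourier bound. Otherwise take
$\theta:=1/(4|a|)$. The difference $\psi-\Psi_\theta$ is supported within
$\theta$ of $1/2$ and is bounded by $2|\Psi|$. Its $L^1$ norm is thus at
most $C\theta\sqrt{\log(1/\theta)}$, and the first bound follows again.

On $[-1/2+\delta,1/2-\delta]$ the derivative $\psi'=1/\Phi'(\Psi)$ is
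monotone on each side of $0$, and is at most $C/\delta$ by Mills'
inequality. On the taper it is constant, of size $\|\psi\|_\infty/\delta$.
So $\psi'$ has total variation at most $Cm^3$, which gives the second
bound. To bound $W$, use the first estimate for $|a|\le m^3$ and the second
beyond.
\end{proof}

\begin{lemma}[The covariance]
\label{lem:cov}
Suppose $\log n>13\sqrt m\log m$. Then:
\begin{enumerate}
\item[(a)] every generator satisfies
$\|\Sigma-I\|_{\mathrm{op}}\le C\big(m^{-1}+\lambda_*(t)^{-1/2}\big)$;
\item[(b)] the average of $\lambda_*(t)^{-1/2}$ over the generators is at
most $7d/m$;
\item[(c)] some generator has $\lambda_*(t)\ge2^{m/d-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A:=m^6$. The hypothesis gives $n>2A^{2\sqrt m}$. In particular
$n>2A^2$, so distinct nonzero fractions of height at most $A$ have distinct
residues modulo $n$. Let $\Gamma\le\Q^\times$ be generated by those whose
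residues lie in $H$.

Take two of these fractions, $r_1$ and $r_2$. There are more than $m$ pairs
of integers $0\le i,j\le\sqrt m$. So $r_1^ir_2^j\equiv1\pmod n$ for some
$(i,j)\ne(0,0)$ with $|i|,|j|\le\sqrt m$. This product has height at most
$A^{2\sqrt m}<n/2$, so it equals $1$. Hence $\Gamma$ has rank at most one.
It does not contain $-1$, since $m$ is odd. Thus $\Gamma$ is trivial, or is
generated by one fraction $r$ of height $\lambda_0\ge2$.

It follows that every $h\ne1$ with $\lambda(h)<\infty$ is the residue of a
power $r^j$ with $j\ne0$ and $\lambda(h)=\lambda_0^{|j|}$. Summing a
geometric series gives, for every $\Lambda\ge1$,
\begin{equation}
\sum_{h\ne1,\ \lambda(h)\ge\Lambda}\lambda(h)^{-1/2}\le7\Lambda^{-1/2}.
\label{eq:geom}
\end{equation}

\emph{(a)} We have $\Sigma_{ij}=\sigma(t^{j-i})$, where
$\sigma(h):=\E[\psi(l/n)\psi(lh/n)]$. By Lemma~\ref{lem:fourier},
truncating the Fourier series of $\psi$ at $A$ changes $\psi$ uniformly by
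$O(m^{-3})$. So
\[
\sigma(h)=\sum_{\substack{0<|a|,|b|\le A\\ a\equiv bh\ (n)}}
\hat\psi(a)\overline{\hat\psi(b)}+O(m^{-2}).
\]
For $h=1$, Parseval's identity gives $\sigma(1)=1+O(1/m)$. If
$\lambda(h)=\infty$, the sum is empty. Otherwise all its pairs are integer
multiples of one coprime pair $(a_0,b_0)$ with
$\max(|a_0|,|b_0|)=\lambda(h)$. Since $|\hat\psi(a)|\le C|a|^{-2/3}$, the
sum is then at most $C|a_0b_0|^{-2/3}\le C\lambda(h)^{-1/2}$ in absolute
value.

The off-diagonal entries in a row of $\Sigma$ correspond to distinct
$h\ne1$. Each has $\lambda(h)\ge\lambda_*(t)$, because
$\lambda(h^{-1})=\lambda(h)$. The operator norm of the symmetric matrix
$\Sigma-I$ is at most its largest absolute row sum, so (a) follows from
\eqref{eq:geom}.

\emph{(b)} We have $\lambda_*(t)^{-1/2}\le\sum_{0<i<d}\lambda(t^i)^{-1/2}$.
For each such $i$, the map $t\mapsto t^i$ permutes $H\setminus\{1\}$. By
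\eqref{eq:geom}, the average is at most $7(d-1)/(m-1)\le7d/m$.

\emph{(c)} If $\Gamma$ is trivial, then $\lambda_*(t)=\infty$ for every
$t$. Otherwise $r$ has height at most $A$, so its residue is not $1$.
Choose the generator $t$ with $t^d\equiv r$. If $t^i\equiv r^j$ with
$0<i<d$, then $dj-i$ is a nonzero multiple of $m$. Hence $|j|>m/d-1$.
\end{proof}

\subsection{Main approximation theorem}

\begin{theorem}[Uniform kernel approximation at every prime]
\label{thm:softmax}
For every $B>0$ there are constants $c_B,C_B>0$ with the following
property. Let $m$ be prime, let $2\le d<m$, and let $n\equiv1\pmod m$ be
any prime such that
\[
\varepsilon:=\frac{(\log m)^8}{\sqrt d}\Big(1+\frac m{\log n}\Big)\le c_B .
\]
\begin{enumerate}
\item[(i)] Every generator satisfies
$\Err_B(t)\le C_B\big(\varepsilon+\lambda_*(t)^{-1/2}\big)$.
\item[(ii)] Over the pool of $m-1$ generators,
\[
\frac1{m-1}\sum_t\Err_B(t)\le C_B\Big(\varepsilon+\frac dm\Big),\qquad
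\min_t\Err_B(t)\le C_B\big(\varepsilon+2^{-m/(2d)}\big).
\]
\item[(iii)] The same bounds hold for the error of the untapered features
on the Gaussian kernel,
\[
\sup_{\|\bu\|_\infty\le B/\sqrt d}
\Big|\frac1n\sum_l\cos\big(\Psi(\mathbf x_l)^\top\bu\big)
-\ee^{-\|\bu\|_2^2/2}\Big| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c_B\le1/14$. Then
$\log n\ge14m(\log m)^8/\sqrt d>13\sqrt m\log m$, so Lemma~\ref{lem:cov}
applies. Let $\|\bu\|_\infty\le B/\sqrt d$, so that $\|\bu\|_2\le B$, and
put $S(l):=\bw_l^\top\bu$. Because $\psi$ is odd, $\E\,\psi(l/n)=0$ and
$\E\cosh S=\E\,\ee^S$.

By \eqref{eq:R} and Lemma~\ref{lem:fourier}, we have
$RW\|\bu\|_\infty\le CB\varepsilon$ and $\eta\le CB^3\varepsilon$. If $c_B$
is small enough, Theorem~\ref{thm:mgf} therefore gives
\[
\big|\,\ee^{-\bu^\top\Sigma\bu/2}\,\E\cosh S-1\big|\le C_B\,\varepsilon .
\]
Since $1/m\le\varepsilon$, Lemma~\ref{lem:cov}(a) gives
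\begin{equation}
\big|\bu^\top\Sigma\bu-\|\bu\|_2^2\big|
\le CB^2\big(\varepsilon+\lambda_*(t)^{-1/2}\big)\le2CB^2 .
\label{eq:quad}
\end{equation}
These two estimates prove (i). Part (ii) follows from
Lemma~\ref{lem:cov}(b) and (c).

For (iii), apply Theorem~\ref{thm:mgf} to the imaginary vector $i\bu$. It
gives $|\E\cos S-\ee^{-\bu^\top\Sigma\bu/2}|\le C_B\varepsilon$, and
\eqref{eq:quad} applies as before. Each coordinate of $\mathbf x_l$ runs
once through $\{0,1/n,\dots,(n-1)/n\}$. So $\Psi(\mathbf x_l)\ne\bw_l$ for
a fraction at most $d(2\delta+1/n)\le3/m$ of the points. Removing the taper
thus changes the average of the cosines by at most $6/m$.
\end{proof}

\subsection{Sharpness of the dimension restriction}

\begin{proposition}[One feature can dominate]
\label{prop:lower}
Let $n$ arbitrary vectors $\bw_l\in\R^d$ have entries of mean absolute
value at least $1/2$. Then the error in Definition~\ref{def:err} is at
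least
\[
\frac1{2n}\exp\Big(\frac{B\sqrt d}2-\frac{B^2}2\Big)-1 .
\]
\end{proposition}

\begin{proof}
Some $l$ has $\|\bw_l\|_1\ge d/2$. Let $\bu$ have entries $\pm B/\sqrt d$,
with the signs of $\bw_l$. Then $\|\bu\|_2=B$ and
$\cosh(\bw_l^\top\bu)\ge\frac12\exp(B\sqrt d/2)$. All other terms of the
average are positive.
\end{proof}

A standard Gaussian has mean absolute value $\sqrt{2/\pi}>1/2$, so the
proposition covers any point set with roughly Gaussian marginals. At
$d=2048$ and $n\approx4.1\times10^7$, the largest setting of \citet{lyuA},
the bound exceeds $40$ for $B=1$. The small errors reported there, which
are averages over random inputs, cannot hold uniformly on this cube.

\begin{corollary}[The threshold exponent]
\label{cor:threshold}
Let $d\to\infty$, let $m$ be a prime with $d\log d\le m\le2d\log d$, and
let $n\equiv1\pmod m$ be any prime.
\begin{enumerate}
\item[(a)] If $\log n\ge\sqrt d\,(\log d)^{10}$, then for every $B$ the
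average of $\Err_B(t)$ over the generators is $O_B(1/\log d)$.
\item[(b)] If $\log n\le K\sqrt d$ for a constant $K$, then
$\min_t\Err_B(t)\to\infty$ for every $B>2K$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), both $\varepsilon$ and $d/m$ are $O(1/\log d)$, so
Theorem~\ref{thm:softmax}(ii) applies. In (b), the mean absolute entry is
$\E|\psi(l/n)|$. It differs from $\int_0^1|\psi|$ by at most the total
variation of $\psi$ divided by $n$, which is $O(\sqrt{\log m}/m)$. So it
tends to $\sqrt{2/\pi}$, and Proposition~\ref{prop:lower} applies.
\end{proof}

For the choice $m\approx2d$ made by \citet{lyuA}, and $n$ as in (a),
Theorem~\ref{thm:softmax}(i) shows that the error of \emph{every} generator
tends to zero provided $\min_{h\ne1}\lambda(h)\to\infty$.

\begin{remark}[Why the quantile is tapered]
\label{rem:taper}
Suppose that $n=(3^m-1)/2$ is prime and $m\le3d$. Then $H=\langle3\rangle$.
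For $l=(n+1)/2$ and $0\le i<m$,
\[
\Psi(l3^i/n)=\Phi^{-1}\big(3^i/(3^m-1)\big)\le-c\sqrt{m-i}.
\]
So $\|\Psi(\mathbf x_l)\|_1\ge cd^{3/2}$ for every generator. At a vertex
of the cube, the untapered average of $\cosh$ is then at least
$\exp(cBd-m\log3)$. This grows exponentially in $d$ when $B$ is a large
constant. Hence Theorem~\ref{thm:softmax}(i) for the untapered map would
imply that there are only finitely many primes of this form.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

A subgroup rank-1 lattice stops being uniformly distributed once $d$
exceeds $\log_2n$. Its projections along evenly spread directions remain
Gaussian much longer, up to $d=(\log n)^{2-o(1)}$, and they do so at every
prime. For the softmax kernel the exponent $2$ cannot be improved. The
underlying fact is Theorem~\ref{thm:count}, which bounds the solutions of
every linear equation in every subgroup of $\Fnx$.

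Three questions remain. The first is whether the powers of $\log\log n$ can
be removed. The second is whether Theorem~\ref{thm:softmax} extends from
the cube to the Euclidean ball when the shortest dual vector tends to
infinity. The third concerns bounded test functions, to which
Proposition~\ref{prop:lower} does not apply. Convergence in distribution in
Corollary~\ref{cor:periods} may persist well beyond $m=(\log n)^2$, but our
method stops there.

\end{document}
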